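# How Fast Does the Pocket Algorithm Learn? Sharp Rates for Model Selection by Survival Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner that stays passive on correctly classified examples reveals, at no cost, how long each of its models survives. Keeping the longest survivors is the idea behind Gallant's pocket algorithm and recent reservoir methods. On non-separable data, the known optimality guarantee is asymptotic and covers only finite training sets. We determine the worst-case convergence rate. Suppose some halfspace has $\gamma$-margin error at most $\rho$. The pocket perceptron reaches risk $(1+\varepsilon)\rho$ after
$$\frac1\rho\exp\left(\Theta\left(\frac{\log(2+1/\varepsilon)}{\varepsilon^2\gamma^2(\gamma+\rho)}\right)\right)$$
examples, and its risk never exceeds that level again. The upper bound holds in every dimension. The matching lower bound uses eight points in $\mathbb R^4$ and holds when $\gamma$, $\rho$ and $\varepsilon(\gamma+\rho)$ are below an absolute constant. It follows that the pocket converges almost surely to the best halfspace risk under every bounded distribution. We also find the rate of an oracle that always selects the best iterate. Our main tool is an anytime oracle inequality valid for every passive learner. The same analysis shows that the longest survivor of a learner with mistake bound $M$ has the optimal expected risk $O(M/T)$, without the classical factor $\log M$.

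## 1 Introduction

On noisy data, the accuracy of a mistake-driven linear classifier can change drastically from one update to the next. Wu, Lu, Raff and Holt [19] address this with a small reservoir of past models, chosen according to the number of passive rounds each survived. They evaluate it against an *oracle* that knows the best model produced so far. With one slot and deterministic selection, the scheme is Gallant's pocket algorithm [11].

Their comparison raises two questions. How close can survival times come to the oracle, when each model contributes only one noisy observation? And how good is the oracle, when the base learner optimizes a convex surrogate instead of the classification error? For the perceptron, the pocket convergence theorem [11, 17] says that optimal weights for a finite training set are eventually found. We know of no rate for this theorem and no extension to arbitrary distributions.

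**We answer both questions for the unmodified perceptron, up to absolute constants in the exponent.** Suppose some unit vector has $\gamma$-margin error at most $\rho$, and put
$$\Lambda=\frac{\log(1+1/\varepsilon)}{\varepsilon\gamma^2(\gamma+\rho)}.\tag{1}$$

**Table 1:** Worst-case number of examples needed to reach risk $(1+\varepsilon)\rho$ with constant confidence, when $\gamma$, $\rho$ and $\varepsilon(\gamma+\rho)$ are below an absolute constant.

| Selection rule | Examples | Result |
|---|---|---|
| Oracle (best iterate) | $\rho^{-1}\exp(\Theta(\Lambda))$ | Theorems 3, 4 |
| Pocket (longest survivor) | $\rho^{-1}\exp(\Theta((1+1/\varepsilon)\Lambda))$ | Theorems 3, 4 |
| Sampling proportional to survival | may never reach it | Proposition 1 |
| Pocket with norm clipping | $\rho^{-1}\exp(O(\gamma^{-2}(1+1/\varepsilon)\log(1+1/\varepsilon)))$ | Proposition 2 |

Using survival times instead of true risks therefore costs a factor $1+1/\varepsilon$ in the exponent. For a fixed approximation ratio and $\rho\le\gamma$, the exponent is $1/\gamma^3$, although the perceptron's mistake bound is $1/\gamma^2$. Clipping the weight vector restores the exponent $1/\gamma^2$, which is essentially optimal among all proper learners under the randomized Exponential Time Hypothesis.

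## 2 Review of related work

**Survival-based selection.** Gallant [11] stated the pocket convergence theorem for finite training sets. Muselli [17] repaired its proof and extended it to real-valued inputs. WRS-Augmented Training (WAT) [19] applies weighted reservoir sampling [8] to the iterates of the Passive-Aggressive classifier [4] and of First-Order Sparse Online Learning (FSOL) [20]. Theorem 1 of [19] compares the longest survivor with the best stored model. When the optimal risk is positive, its failure probability does not vanish as the stream grows.

**Online-to-batch conversion.** For a passive learner making at most $M$ mistakes, the classical guarantee for the longest survivor is $O(M\log(M/\delta)/T)$ [9, 14]. Other conversions improve on it by using a validation set [15] or sample compression [13, 21]. On noisy data, the usual benchmark is the learner's average online loss [3, 5, 10, 19]. Bhaskara et al. [2] improve on this average by a variance term. Theorem 1 below compares the selected model with every quantile of the iterates at once, including very small quantiles.

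**Agnostic learning with a margin.** Ben-David and Simon [1] gave a proper learner with running time exponential in $1/\gamma^2$. Diakonikolas, Kane and Manurangsi [6] showed that, under the randomized Exponential Time Hypothesis, any constant-factor proper learner needs a factor $2^{(1/\gamma)^{2-o(1)}}$ in its running time. In [7] they achieved the factor $(1/\varepsilon)^{O(1/\gamma^2)}$ for ratio $1+\varepsilon$. They restart a mistake-bound learner many times and evaluate each outcome on a stored sample.

We borrow their observation that a bad model is updated on a clean example with probability $\Omega(\varepsilon)$. The pocket algorithm never restarts or re-evaluates, and its weights may grow large. Novikoff's mistake bound [18] (see also [16]) therefore does not control how many clean updates it needs. Our lower bound uses exponential drift estimates in the style of Hajek [12].

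## 3 The method: selection by survival time

Examples $(x,y)$ are i.i.d., with $y=\pm1$ and $x$ in the unit ball of a separable Hilbert space. Write $z=yx$ and let $\mathcal D$ be its law. The risk is $R(w)=P(\langle w,z\rangle\le0)$. Logarithms are natural, and $C,c$ denote positive absolute constants.

A *passive learner* assigns to each state $w$ a trigger set $A(w)$ containing all the examples that $w$ misclassifies. If $z\notin A(w)$, the state is unchanged. Otherwise $w$ is *retired* and replaced by a function of $w$ and $z$. We write $p(w)=\mathcal D(A(w))\ge R(w)$.

Let $w_1,w_2,\dots$ be the successive models and put $p_j=p(w_j)$. The *survival time* $s_j$ is the number of passive rounds of $w_j$. Let $M_T$ be the number of updates in the first $T$ rounds.

> **Algorithm 1: Top-$K$ reservoir.** Run the learner and count the passive rounds of its current model. Among $w_1,\dots,w_{M_T+1}$, retain the $K$ models with the largest counts so far. Break ties arbitrarily.

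The current model is eligible, with its unfinished count. For $K=1$ we call the retained model the *pocket* $\hat w_T$. The oracle risk is $R^{\rm or}_T=\min_{j\le M_T+1}R(w_j)$.

### 3.1 Base-learner variants

For $\theta\ge0$, the *$\theta$-perceptron* starts at $w_1=0$ and sets $w\leftarrow w+z$ whenever $\langle w,z\rangle\le\theta$. The case $\theta=0$ is the ordinary perceptron. For $\theta>0$ our proofs also allow the trigger $\langle w,z\rangle<\theta$. After rescaling, this is FSOL with learning rate $1/\theta$ and no sparsity penalty. Throughout, $B=1+2\theta$.

### 3.2 Theoretical analysis

We first show that survival times identify good models whenever enough of them occur. We then bound how often the perceptron produces them. All proofs are in Appendix A.

**Validity analysis.** The next two theorems hold for every passive learner and every distribution. They use no linear structure. Fix $\delta\in(0,1)$ and put $\ell_n=6\log(4n/\delta)$.

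**Theorem 1 (Anytime oracle inequality).** *With probability at least $1-\delta$, the following holds for all $T,K,k$ such that $n=M_T\ge1$ and $K\ell_n^2<k\le n$. Let $p_{(k)}$ be the $k$-th smallest of $p_1,\dots,p_n$. Every member $w$ of the top-$K$ reservoir satisfies*
$$p(w)\le p_{(k)}\,\frac{\log(n\ell_n^2/\delta)}{\log\big(k/(K\ell_n^2)\big)}.$$

For example, fix $K$, $\delta$ and $\alpha\in(0,1]$. Every stored model is then within a factor $1/\alpha+o(1)$ of the $\lceil n^\alpha\rceil$-th best of the $n$ iterates.

**Theorem 2.** *With probability at least $1-\delta$, for all $T\ge1$ and $n=\max\{M_T,1\}$,*
$$p(\hat w_T)\le\frac{14\,n}{T}\cdot\frac{\ell_n}{\log(2+n/\ell_n)}.$$

The denominator is the gain over the classical bound. The longest of $n$ geometric waiting times exceeds their average by a logarithmic factor, which cancels the cost of the union bound.

**Corollary 1.** *Suppose $M_T\le M$ almost surely, where $M\ge1$. Then $\mathbb E R(\hat w_T)\le CM/T$. For $\delta\ge e^{-\sqrt M}$, with probability at least $1-\delta$,*
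$$R(\hat w_T)\le C\,\frac MT\left(1+\frac{\log(1/\delta)}{\log(4M)}\right).$$

No conversion can beat the order $M/T$ in general. The class of all labelings of $M$ points has mistake bound $M$ and VC dimension $M$.

**Learning bounds.** For $\gamma,\rho\in(0,1]$, let $\mathcal P(\gamma,\rho)$ be the set of distributions for which some unit vector $u$ satisfies $P(\langle u,z\rangle<\gamma)\le\rho$. The algorithm is given none of $\gamma,\rho,\varepsilon,\delta,T$.

**Theorem 3 (Quantitative pocket convergence).** *Let $\mathcal D\in\mathcal P(\gamma,\rho)$ and $0<\varepsilon\le1/(\gamma+\rho)$. Put $N=e^{B\Lambda}/\delta$, with $\Lambda$ as in (1). For the $\theta$-perceptron, all of the following hold with probability at least $1-\delta$.*

*(a) $R^{\rm or}_T\le(1+\varepsilon)\rho$ for all $T\ge N^C/\rho$.*

*(b) $R(\hat w_T)\le(1+\varepsilon)\rho$ for all $T\ge N^{C(1+1/\varepsilon)}/\rho$.*

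*(c) Every member of the top-$K$ reservoir has risk at most $(1+\varepsilon)\rho$ whenever $M_T\ge(KN)^{C(1+1/\varepsilon)}$.*

Letting $\gamma\downarrow0$ removes the margin assumption.

**Corollary 2 (Universal consistency).** *For every $\mathcal D$ and every $\theta\ge0$, $R(\hat w_T)\to\inf_wR(w)$ almost surely.*

## 4 A worst-case data stream

Let $c_0$ be a sufficiently small absolute constant, and assume
$$\gamma\le c_0,\qquad\rho\le c_0,\qquad\varepsilon(\gamma+\rho)\le c_0.\tag{2}$$
Put
$$q=\varepsilon\rho,\qquad a=\frac{\rho}{100(\gamma+\rho)},\qquad L=\frac a{8q},\qquad\kappa=\frac1\Lambda.$$
Choose $\gamma'\in[\gamma,2\gamma]$ outside the countable set $\mathbb Z+\gamma\mathbb Z$. Table 2 defines a distribution $\mathcal D^*$ on $\mathbb R^4$.

**Table 2:** The distribution $\mathcal D^*$ of $z=yx$.

| Name | Point | Mass |
|---|---|---|
| Noise pair | $\pm e_1$ | $\rho$ each |
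| Pump pair | $2\gamma e_1-\kappa e_2\pm e_3/2$ | $a$ each |
| Guard pair | $\gamma e_1\pm e_3/2$ | $q$ each |
| Buried point | $\gamma e_1+L\kappa e_2$ | $q$ |
| Anchor | $\gamma'e_1+e_3/4+e_4/2$ | the rest, at least $0.95$ |

Every $w$ errs on a member of the noise pair, while $e_1$ has margin at least $\gamma$ on every point except $-e_1$. Hence $\mathcal D^*\in\mathcal P(\gamma,\rho)$ and $\min_wR(w)=\rho$.

The two pump points trigger updates alternately. These updates slowly drive the margin of the buried point down to order $-L$, and recovery then takes order $L/\gamma^2$ unlikely updates. The guard pair prevents an early success while the pump is getting started.

### 4.1 Matching lower bounds

**Theorem 4.** *Assume (2) and run the ordinary perceptron on $\mathcal D^*$.*

*(a) If $T\le e^{c\Lambda}/\rho$, then $R^{\rm or}_T\ge(1+\varepsilon)\rho$ with probability at least $3/4$.*

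*(b) If $T\le e^{c(1+1/\varepsilon)\Lambda}/\rho$, then $R(\hat w_T)\ge(1+\varepsilon)\rho$ with probability at least $3/4$.*

Since $(1+\varepsilon)\log(1+1/\varepsilon)\asymp\log(2+1/\varepsilon)$, Theorems 3 and 4 give the formula in the abstract. We can also solve for $\varepsilon$. For fixed $\gamma,\rho\le c_0$ and large $T$, the worst-case median excess over $\rho$ is of order
$$\frac{\rho}{\gamma}\sqrt{\frac{\log\log T}{(\gamma+\rho)\log T}}\quad\text{for the pocket},\qquad\frac{\rho}{\gamma^2}\cdot\frac{\log\log T}{(\gamma+\rho)\log T}\quad\text{for the oracle}.$$

### 4.2 Ablations and extensions

**Standard sampling weights.** The standard-weight reservoir of [19] is distributed as $K$ successive draws without replacement from the retired models, with probabilities proportional to $s_j$. We ignore its numerical offset $10^{-8}$.

**Proposition 1.** *In the setting of Theorem 4, fix $K\le e^{c\Lambda}$. For every sufficiently large $T$, with probability at least $3/4$, every convex combination of the standard-weight reservoir has risk at least $(1+\varepsilon)\rho$.*

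Taking $\rho=\gamma$ and $\varepsilon=c_0/(2\gamma)$ gives a permanent approximation ratio of $\Omega(1/\gamma)$. The experiments of [19] favor standard weights over top-$K$ selection. This is compatible with our results, because the guarantee for top-$K$ may take exponentially long to apply.

**Norm clipping.** When $\gamma$ is known, the slowdown can be prevented.

**Proposition 2.** *Suppose the $\theta$-perceptron projects $w$ onto the ball of radius $B/\gamma$ after each update. Then Theorem 3 holds with $\Lambda$ replaced by $\gamma^{-2}\log(1+1/\varepsilon)$.*

For fixed $\varepsilon,\delta,\theta$, this learner uses $2^{O(1/\gamma^2)}/\rho$ rounds. It matches the dependence on $\gamma$ in the running time of [7], using one pass and two stored vectors.

## 5 Conclusion, limitations, and future work

Survival times give an online-to-batch conversion that is optimal in expectation. They also make the perceptron consistent for the zero-one risk over halfspaces. We determined the rate of this convergence and its distance from the oracle's rate.

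The results assume i.i.d. data, and the constants are not optimized. The lower bounds concern $\theta=0$. Theorem 3(c) controls each stored model, and hence their majority vote up to a factor two, but not their averaged weight vector. Theorems 1 and 2 apply to the Passive-Aggressive classifier and to sparse FSOL. An analogue of Theorem 3 for those update rules remains open.

## A Proofs

### A.1 Validity analysis

Let $\zeta_j$ be the example that retires $w_j$, and put $\lambda_j=-\log(1-p_j)$. If $p_j=0$, the learner halts. We then set $s_j=\infty$ and formally repeat $w_j$ forever.

**Lemma 1.** *The sequence $(w_j,\zeta_j,s_j)_j$ can be generated in two stages. First generate the update chain, drawing each $\zeta_j$ from $\mathcal D$ conditioned on $A(w_j)$. Then draw i.i.d. standard exponentials $E_j$, independent of the chain, and set $s_j=\lfloor E_j/\lambda_j\rfloor$.*

*Proof.* Given the history at the creation of $w_j$,
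$$P(s_j=i,\ \zeta_j\in dz)=(1-p_j)^ip_j\cdot\mathcal D(dz\mid A(w_j)).$$
The first factor is the law of $\lfloor E_j/\lambda_j\rfloor$. The next model depends only on $w_j$ and $\zeta_j$. ∎

Put $b_n=\log(n\ell_n^2/\delta)$. Since $\ell_n\ge8$, we have $b_n+1\le\ell_n/6+2\log\ell_n+1\le\ell_n$. The "best $k$" of the first $n$ models are those with the smallest $p_j$, with ties broken by index. We write $\lambda_{(k)}=-\log(1-p_{(k)})$.

**Lemma 2.** *With probability at least $1-\delta$, the following hold for all $n\ge1$.*

1. *$E_j\le b_n$ for all $j\le n+1$.*
2. *$\sum_{j\le n}E_j\le2n+2\ell_n$.*
3. *For all $K\le k\le n$, at least $K$ of the best $k$ among the first $n$ models have $E_j\ge\log(k/(K\ell_n))$.*

*Proof.* We have $\sum_j1/(j\log^2(j+1))<4$. So with probability at least $1-\delta/2$, every $j$ satisfies $E_j\le\log(8j\log^2(j+1)/\delta)$. This implies item 1.

Since $\mathbb Ee^{E_j/2}=2$, item 2 fails for a given $n$ with probability at most $2^ne^{-n-\ell_n}\le(\delta/4n)^6$.

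Item 3 is trivial if $k\le K\ell_n$. Otherwise condition on the update chain. From the best $k$ models form $K$ disjoint groups, each of size $\lfloor k/K\rfloor\ge7k/(8K)$. A given group contains no sufficiently large $E_j$ with probability at most $e^{-7\ell_n/8}\le(\delta/4n)^5$. There are at most $n^3$ choices of $K$, $k$ and group. Summed over $n$, the failure probabilities of items 2 and 3 total less than $\delta/2$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 2. Write $\ell=\ell_n$, $b=\log(k/(K\ell^2))>0$ and $r=b_n/b$. Since $b\le b_n-1$ and $b_n\le\ell$, we have $r\ge\ell/(\ell-1)$. If $\lambda_{(k)}>\log\ell$, then $rp_{(k)}\ge1$ and there is nothing to prove.

Otherwise item 3 gives $K$ retired models with
$$s_j>\frac{b+\log\ell}{\lambda_{(k)}}-1\ge\frac b{\lambda_{(k)}}.$$
Every reservoir member $w_i$ therefore has $s_i\ge b/\lambda_{(k)}$. By item 1, $\lambda_i\le E_i/s_i\le r\lambda_{(k)}$. Finally, $1-e^{-rx}\le r(1-e^{-x})$ for $r\ge1$ and $x\ge 0$, so $p_i\le rp_{(k)}$. ∎

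**Proof of Theorem 2.** Work on the same event. Write $\ell=\ell_n$, and let $S$ be the pocket's count. Since $p_j\le\lambda_j$, item 1 gives $p(\hat w_T)(S+1)\le b_n+1\le\ell$. Also $T\le(M_T+1)(S+1)$, so
$$p(\hat w_T)\le2n\ell_n/T.\tag{3}$$
Put $g=\log(n/\ell)$. If $g<2$, then (3) proves the claim.

Suppose $g\ge2$, so that $n=M_T$, and let $k=\lceil\sqrt{n\ell}\rceil\le n$. Item 3 with $K=1$ gives $S+1\ge g/(2\lambda_{(k)})$. Each retired model outside the best $k$ thus has
$$s_j\le E_j/\lambda_{(k)}\le2E_j(S+1)/g.$$
The best $k$ models and the current model contribute at most $(k+1)S$ passive rounds, and $k+1\le3ne^{-g/2}\le3n/g$. By item 2,
$$T\le n+(k+1)S+\frac{2(S+1)(2n+2\ell)}g\le n+\frac{11n(S+1)}g.$$
Hence $p(\hat w_T)T\le n+11n\ell/g\le12n\ell/g$. We conclude with $\log(2+e^g)\le7g/6$. ∎

**Proof of Corollary 1.** The function $n\ell/\log(2+n/\ell)$ increases in both arguments, so we may replace $n$ by $M$ in Theorem 2. Put $x=\log(1/\delta)$.

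If $x\le\sqrt M$, then $\ell_M\le15\sqrt M$, and so $\log(2+M/\ell_M)\ge c\log(4M)$. This gives the displayed bound. If $x>\sqrt M$, then $\ell_M\le15x$. In both cases $P(R(\hat w_T)>CM(1+x)/T)\le e^{-x}$. Integrating over $x$ bounds the expectation. ∎

### A.2 Learning bounds

Put $\sigma=\gamma+\rho$ and $\mu=\log(1+1/\varepsilon)$. The condition $\varepsilon\sigma\le1$ gives $\mu\ge\gamma/2$ and
$$\Lambda\ge\mu/\gamma^2\ge\max\{\mu,\,1/(2\gamma)\}.\tag{4}$$
Thus any fixed polynomial in $B$, $1/\gamma$ and $1/\varepsilon$ is at most $e^{CB\Lambda}$.

Call $z$ *clean* if $\langle u,z\rangle\ge\gamma$. Call $w$ *good* if $p(w)\le(1+\varepsilon)\rho$.

We use the following standard fact. Let $X_j\in[0,1]$ be adapted, with conditional means $\bar X_j$. Over a fixed number of terms, each of the inequalities
$$\sum\bar X_j\le2\sum X_j+2x,\qquad\sum X_j\le2\sum\bar X_j+x\tag{5}$$
fails with probability at most $e^{-x}$. Indeed, $\exp\sum(\bar X_j/2-X_j)$ and $\exp\sum(X_j-2\bar X_j)$ are supermartingales.

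**Lemma 3.** *There is $\Gamma\le CB\Lambda$ with the following property. For each $n\ge e^{2\Gamma}$, with probability at least $1-3e^{-\sqrt n}$, either $p_j=0$ for some $j\le n$, or at least $ne^{-\Gamma}$ of $w_1,\dots,w_n$ are good.*

*Proof.* We work with the update chain. Let $h(w)=\mathbb E(\theta-\langle w,z\rangle)_+$, and call $w$ *shallow* if $h(w)\le h_0:=80B\rho/\sigma$. Set
$$D=\frac{h_0}{\varepsilon\rho}=\frac{80B}{\varepsilon\sigma},\qquad m=\left\lceil\frac{2(1+2D)}{\gamma^2}\right\rceil,\qquad\pi=\tfrac12e^{-\mu m},\qquad e^{-\Gamma}=\frac{\pi\sigma}{128(m+1)}.$$
By (4), $\Gamma\le CB\Lambda$. The condition $n\ge e^{2\Gamma}$ implies $n\ge64B/\gamma^2$ and $\sigma n\ge64(m+1)$.

*Step 1: many models are shallow.* We apply (5) with $x=\sqrt n$, setting all summands to zero after a halt. The conclusions are read on the event that $p_1,\dots,p_n>0$.

Put $Y_j=\theta-\langle w_j,\zeta_j\rangle\ge0$. Then
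$$\|w_{j+1}\|^2\le\|w_j\|^2+B-2Y_j.$$
Hence $\|w_{j+1}\|^2\le Bj$ and $\sum_{j\le n}Y_j\le Bn/2$. Moreover $Y_j\le2B\sqrt n$ for $j\le n$. The conditional mean of $Y_j$ is $h(w_j)/p_j$, so (5) gives
$$\sum_{j\le n}h(w_j)/p_j\le5Bn.\tag{6}$$

Let $n_-$ be the number of unclean examples among $\zeta_1,\dots,\zeta_n$. Then
$$\gamma n-2n_-\le\langle u,w_{n+1}\rangle\le\sqrt{Bn}\le\gamma n/8,$$
so $n_-\ge7\gamma n/16$. The conditional probability that $\zeta_j$ is unclean is at most $r_j=\min\{1,\rho/p_j\}$. By (5), $\sum_{j\le n}r_j\ge(n_--\sqrt n)/2\ge\gamma n/7$. Also $r_j\ge\rho$ for every $j$. Together these give $\sum_{j\le n}r_j\ge\sigma n/8$.

By (6), non-shallow models contribute at most $(\rho/h_0)5Bn=\sigma n/16$ to this sum. Since $r_j\le1$, at least $\sigma n/16$ of the first $n$ models are shallow.

*Step 2: a shallow model can reach a good one.* Start the chain at a shallow $w$. Let $\tau\ge0$ be the number of updates until the first good model. At a model $w'$ that is not good, the clean part of $A(w')$ has mass at least
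$$p(w')-\rho\ge\max\{\varepsilon\rho,\ e^{-\mu}p(w')\}.\tag{7}$$
Let $Q$ be the law under which each update up to $\tau$ is drawn from $\mathcal D$ conditioned on this clean part.

Let $v_i$ be the sum of the first $i$ updates. The next update $\zeta$ satisfies $\langle w+v_i,\zeta\rangle\le\theta$, so
$$\|v_{i+1}\|^2\le\|v_i\|^2+1+2(\theta-\langle w,\zeta\rangle)_+.$$
The last term involves the starting model $w$. By (7), the conditional $Q$-mean of $(\theta-\langle w,\zeta\rangle)_+$ is at most $h(w)/(\varepsilon\rho)\le D$. Under $Q$ we also have $\|v_i\|\ge\langle u,v_i\rangle\ge\gamma i$ for $i\le\tau$. Thus, for every integer $t$,
$$\gamma^2\big(\mathbb E_Q[\tau\wedge t]\big)^2\le\mathbb E_Q\|v_{\tau\wedge t}\|^2\le(1+2D)\,\mathbb E_Q[\tau\wedge t].$$
It follows that $\mathbb E_Q\tau\le m/2$, so $Q(\tau\le m)\ge1/2$. By (7), on clean paths stopped at $\tau$, the true law has density at least $e^{-\mu\tau}$ with respect to $Q$. Therefore $P(\tau\le m)\ge\pi$.

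*Step 3: counting.* Form disjoint blocks of $m+1$ consecutive indices. Each block starts at the first shallow index not yet covered. On the event of Step 1, at least $\sigma n/(16(m+1))-1$ blocks lie within $\{1,\dots,n\}$. This number is at least $r:=\lceil\sigma n/(32(m+1))\rceil$.

Call a block a success if it contains a good model or never starts. By Step 2 and the strong Markov property, each block succeeds with conditional probability at least $\pi$. By (5), the number of successes among the first $r$ blocks is at least
$$\pi r/2-\sqrt n\ge2ne^{-\Gamma}-\sqrt n\ge ne^{-\Gamma}.$$
We used (5) three times, which gives the stated probability. ∎

**Proof of Theorem 3.** Apply Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$. This multiplies $\Lambda$ by at most 4. Let $n_0=\lceil N^{C_1}\rceil$, with $C_1$ so large that $n_0\ge e^{2\Gamma}$ and $\sum_{n\ge n_0}3e^{-\sqrt n}\le\delta/2$. Apply Lemma 2 with $\delta/2$, and define $\ell_n$ accordingly. With probability at least $1-\delta$, the conclusions of Lemma 2 hold, as do those of Lemma 3 for all $n\ge n_0$.

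(a) One of the first $n_0$ models is good. All models before the first good one have $\lambda_j>\rho$. By item 2 of Lemma 2, they occupy at most $n_0+(2n_0+2\ell_{n_0})/\rho\le N^C/\rho$ rounds.

(c) Let $n=M_T\ge n_1:=\lceil(KN)^{C_2(1+1/\varepsilon)}\rceil$, with $C_2\ge C_1$. Put
$$\Delta=\Gamma+\log K+2\log\ell_n+\log(2/\delta)\le C\log(KN)+2\log\log n.$$
By (4), $\log n\ge C_2(1+1/\varepsilon)\max\{1/2,\log(1+1/\varepsilon)\}$. For large $C_2$ we therefore have $4(1+1/\varepsilon)\Delta\le\log n$.

The first $n$ models were retired, so none has $p_j=0$. For $k=\lceil ne^{-\Gamma}\rceil$, Lemma 3 gives $p_{(k)}\le(1+\varepsilon/2)\rho$. Also $\log(k/(K\ell_n^2))\ge\log n-\Delta>0$. By Theorem 1, every reservoir member has risk at most
$$(1+\varepsilon/2)\rho\,\frac{\log n+\Delta}{\log n-\Delta}\le(1+\varepsilon)\rho.$$

(b) Take $K=1$. If $M_T\ge n_1$, apply (c). Otherwise (3) gives $R(\hat w_T)\le2n_1\ell_{n_1}/T\le\rho$ for the stated $T$. ∎

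**Proof of Corollary 2.** Let $R^*=\inf_wR(w)$ and $\eta\in(0,1/2)$. Choose a unit vector $u$ with $R(u)<R^*+\eta$. As $\gamma\downarrow0$, $P(\langle u,z\rangle<\gamma)$ decreases to $R(u)$. So $\mathcal D\in\mathcal P(\gamma,\min\{1,R^*+\eta\})$ for some $\gamma>0$. Theorem 3(b), with $\varepsilon=\eta$ and $\delta\downarrow0$, gives $\limsup_TR(\hat w_T)\le(1+\eta)(R^*+\eta)$ almost surely. Let $\eta\downarrow0$. ∎

**Proof of Proposition 2.** Put $u^*=(B/\gamma)u$. A clean update satisfies
$$\|w+z-u^*\|^2\le\|w-u^*\|^2+2\theta-2B+1=\|w-u^*\|^2-B,$$
and projection does not increase the distance to $u^*$. So at most $m=\lfloor4B/\gamma^2\rfloor$ consecutive clean updates are possible.

By (7), every model that is not good receives a clean update with probability at least $e^{-\mu}$. From any state, a good model is therefore reached within $m$ updates with probability at least $e^{-\mu m}$. Step 3 of Lemma 3 now applies with every model declared shallow, and gives $\Gamma\le CB\mu/\gamma^2$. The proof of Theorem 3 goes through unchanged, since $\mu/\gamma^2$ also satisfies the lower bounds in (4). ∎

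### A.3 Lower bounds

Keep $\sigma$ and $\mu$ as above, and put $\beta=2+4\varepsilon$. All numerical inequalities below hold once $c_0$ is small enough. Assumption (2) gives
$$\mu\ge\frac{\gamma}{2c_0},\qquad L=\frac1{800\varepsilon\sigma}\ge6,\qquad\Lambda=\frac{800L\mu}{\gamma^2}\ge\frac{800L}{\gamma}\ge800L\beta.\tag{8}$$
In particular $L\kappa\le\gamma$, so all eight points lie in the unit ball. Also, $\Lambda$ exceeds any required absolute constant.

**Reduced dynamics.** We condition throughout on the first example being the anchor, an event of probability at least $0.95$. Write $X=\langle w,e_1\rangle$ and $V=-\kappa\langle w,e_2\rangle$. Let $X_t,V_t$ be their values after round $t$, so that $X_1=\gamma'$ and $V_1=0$. We claim that after every round
$$X>-1,\quad X\ne0,\quad-2\gamma\le V\le1,\quad\langle w,e_3\rangle=\pm\tfrac14,\quad\langle w,e_4\rangle=\tfrac12.\tag{9}$$

Under (9), the anchor has margin at least $3/16-2\gamma>0$. The pump margins are $2\gamma X+V\pm1/8$, and the guard margins are $\gamma X\pm1/8$. In each pair the larger margin is positive, and an update on the other point flips the sign of $\langle w,e_3\rangle$. The buried point has margin $\gamma X-LV$. So each round makes at most one of the following moves.

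| Move | Enabled when | Probability if enabled | Effect |
|---|---|---|---|
| Noise | always | $\rho$ | $X\leftarrow X-\operatorname{sign}X$ |
| Pump | $2\gamma X+V\le1/8$ | $a$ | $X\leftarrow X+2\gamma$, $V\leftarrow V+\kappa^2$ |
| Guard | $\gamma X\le1/8$ | $q$ | $X\leftarrow X+\gamma$ |
| Buried | $\gamma X\le LV$ | $q$ | $X\leftarrow X+\gamma$, $V\leftarrow V-L\kappa^2$ |

These moves preserve (9). Indeed, $X$ stays in $\gamma'+\mathbb Z+\gamma\mathbb Z$ and decreases only when positive. The variable $V$ decreases only when $V>-\gamma$, and then by at most $\gamma$. It increases only when $V\le1/8+2\gamma$.

The risk is the total probability of the enabled moves. A model is thus *optimal*, with risk $\rho$, exactly when $\gamma X>\max\{1/8,LV\}$. Every other model, including $w_1=0$, has risk at least $\rho+q=(1+\varepsilon)\rho$.

**Lemma 4.** *Let $t_0=\lceil\Lambda^2/q\rceil$. For all $t\ge1$ and $y\ge0$,*
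$$P\big(\gamma X_t>\tfrac1{12}+y\big)\le\frac8\gamma\exp\Big(-\frac{\mu y}{8\gamma^2}\Big).$$
*For all $t\ge t_0$, $P(V_t<1/32)\le17e^{-\Lambda}$.*

*Proof.* Write $\mathbb E_t$ for expectation given the first $t$ rounds.

For the first bound, put $x_0=1/(12\gamma)$ and $\nu=\gamma^{-1}\log(1+1/(8\varepsilon))$. By concavity and (8), $\nu\ge\mu/(8\gamma)\ge1$. Let $\phi_t=e^{\nu(X_t-x_0)}$.

If $X_t\ge x_0-1$, then $X_t>0$. The pump is also disabled, since $2\gamma X_t+V_t\ge1/6-4\gamma$. Hence
$$\mathbb E_t\phi_{t+1}\le\Big(1+\frac{2q}{8\varepsilon}-\frac\rho2\Big)\phi_t=(1-\rho/4)\phi_t.$$
If $X_t<x_0-1$, then $\phi_t,\phi_{t+1}\le1$, and a move occurs with probability at most $\rho+a+2q\le\rho/\sigma$. In both cases $\mathbb E_t\phi_{t+1}\le(1-\rho/4)\phi_t+2\rho/\sigma$. By induction $\mathbb E\phi_t\le8/\sigma\le8/\gamma$, and Markov's inequality gives the first bound.

For the second bound, put
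$$U=\frac{(1/16-V)_+}{L\kappa^2},\qquad W=U+4\varepsilon(X+1),\qquad I=W_{t+1}-W_t.$$
The conditional mean of $I$ has three parts.

- The noise move contributes $-4q\operatorname{sign}X_t$.
- The increases of $U$ and $X$ caused by the other moves contribute at most $q+8\varepsilon\gamma q+8\varepsilon\gamma a\le2q$.
- The decrease of $U$ caused by the pump contributes between $-8q$ and $0$. If $X_t<0$ and $U_t\ge1$, the pump is enabled and this contribution equals $-a/L=-8q$.

Thus $\mathbb E_tI\le-2q$ unless $X_t<0$ and $U_t<1$. In that exceptional case, $\mathbb E_tI\le6q$ and $W_t\le\beta$. In all cases $|I|\le\beta$ and $\mathbb E_t|I|\le14q$.

Let $\xi=1/(14\beta)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_te^{\xi I}\le1+\xi\mathbb E_tI+q\xi$. In the exceptional case $e^{\xi W_t}\le2$. So in all cases
$$\mathbb E_te^{\xi W_{t+1}}\le(1-q\xi)e^{\xi W_t}+16q\xi.$$
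By (8), $W_1\le\Lambda^2/(16L)+2\beta\le\Lambda^2-1$. For $t\ge t_0$ we obtain $\mathbb Ee^{\xi W_t}\le e^{\xi(W_1-q(t-1))}+16\le17$. Finally, $V_t<1/32$ implies $W_t\ge\Lambda^2/(32L)\ge25\beta\Lambda$, and so $\xi W_t\ge\Lambda$. Markov's inequality gives the second bound. ∎

Put $c_1=10^{-6}$. Lemma 4 with $y=1/24$ gives, for all $t\ge1$,
$$P(\gamma X_t>1/8)\le(8/\gamma)\,e^{-\mu/(192\gamma^2)}.\tag{10}$$
Now take $y=L/64$, noting that $L/32\ge1/12+L/64$ and $8/\gamma\le\Lambda$. For $t\ge t_0$,
$$P(\gamma X_t>LV_t)\le17e^{-\Lambda}+(8/\gamma)e^{-\Lambda/409600}\le e^{-c_1\Lambda}.\tag{11}$$

**Proof of Theorem 4.** Take $c=c_1/64$. Let $G_t$ be the event that the model held after round $t$ is optimal. Such a model is retired in the next round with probability $\rho$. An optimal model held during $[t_1,t_2]$ is either retired by round $t_2$ or still held then. The expected number of these models is therefore at most
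$$\big(\rho(t_2-t_1)+1\big)\max_{t_1\le t\le t_2}P(G_t).$$

*Early models.* We have $\Lambda\le e^{2\mu}\gamma^{-3}$ and $1/\varepsilon\le e^\mu$. By (10), the probability that an optimal model appears by round $t_0$ is at most
$$\Big(\frac{\Lambda^2}\varepsilon+1\Big)\frac8\gamma\,e^{-\mu/(192\gamma^2)}\le16\gamma^{-7}e^{5\mu-\mu/(192\gamma^2)}\le16\gamma^{-7}e^{-1/(200\gamma)}\le0.01.$$

*Late models.* By (11), the expected number of optimal models created in rounds $t_0+1,\dots,T$ is at most
$$(\rho T+1)e^{-c_1\Lambda}.\tag{12}$$
If $\rho T\le e^{c_1\Lambda/2}$, this is at most $0.01$. This proves (a), and it proves (b) for such $T$.

For the rest of (b), put $J=\log(\rho T)$ and assume $c_1\Lambda/2<J\le c(1+1/\varepsilon)\Lambda$. This forces $\varepsilon<1$. It follows that $4\varepsilon J\le c_1\Lambda/8$ and, since $1/\varepsilon\le\Lambda$, that $J\le\Lambda^2$. Define
$$\lambda=-\log(1-\rho),\qquad s=\left\lceil\frac{J-c_1\Lambda/4}{\lambda}\right\rceil\le\frac{2\Lambda^2}\rho.$$
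We show that some model survives $s$ rounds by time $T$, and that no optimal model does.

A newly created optimal model survives $s$ rounds with conditional probability $e^{-\lambda s}\le e^{-J+c_1\Lambda/4}$. By (12), the probability that any late optimal model does so is at most $2e^{-3c_1\Lambda/4}\le0.01$.

Call a model other than $w_1$ *quiet* if its pump is disabled. Its risk is at most $\rho+2q$, and $-\log(1-\rho-2q)\le\lambda+4q\le(1+4\varepsilon)\lambda$. It therefore survives $s$ rounds with conditional probability at least
$$e^{-(1+4\varepsilon)\lambda s}\ge e^{-J+c_1\Lambda/8-5}.\tag{13}$$

Let $Z$ count the rounds among $2,\dots,T$ that begin with the pump enabled. The table of moves gives $1\ge\mathbb EV_T\ge\kappa^2(a\,\mathbb EZ-LqT)$. Hence $\mathbb EZ\le T/8+\Lambda^2/a\le T/7$, where the last step uses $\rho T>e^{c_1\Lambda/2}$. With probability at least $5/6$ we have $Z\le6T/7$, and then quiet models play at least $T/8$ rounds.

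Suppose this happens and no count reaches $s$ by time $T$. Each model then plays at most $s$ rounds. So at least $T/(8s)-1\ge e^J/(32\Lambda^2)$ quiet models have been retired, all with survival below $s$. By (13), the probability that the first $\lceil e^J/(32\Lambda^2)\rceil$ quiet models exist and all fall short is at most
$$\exp\big(-e^{c_1\Lambda/8-5}/(32\Lambda^2)\big)\le0.01.$$
Removing the initial conditioning, the pocket is not optimal with probability at least $0.95\,(5/6-0.03)>3/4$. ∎

**Proof of Proposition 1.** Every anchor round after the first is passive, and every model has risk at least $\rho$. So with probability tending to one as $T\to\infty$, at least $0.9T$ rounds are passive and no model survives more than $T/(4K)$ rounds. On this event, each of the $K$ draws is made from a remaining total weight of at least $T/2$.

By (11), the retired models that classify the buried point correctly have expected total weight at most $t_0+Te^{-c_1\Lambda}$. The probability of drawing any of them is at most $2Ke^{-c_1\Lambda}+o(1)$, which is below $0.01$ for large $T$.

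If none is drawn, every convex combination of the reservoir has nonpositive margin on the buried point. It also errs on a member of the noise pair, so its risk is at least $\rho+q$. Removing the initial conditioning leaves probability at least $0.95\cdot0.99>3/4$. ∎
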